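\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title[A fourth-root law for inexact derivative-free minimization]{A Fourth-Root Law for Derivative-Free Constrained Minimization with Inexact Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider constrained minimization in $n$ variables when the objective function and the constraints have $L$-Lipschitz gradients, derivatives are not available, and function values have errors bounded by $\delta$, with $L$ and $\delta$ known. We show that any deterministic solver designed for exact data can be used in this situation. A randomized procedure answers the $T$ requests of the solver, spending on average polylogarithmically many evaluations of each function per request. With high probability, the whole run is then an exact run on a smooth problem. Up to logarithmic factors, the gradients of that problem are $L$-Lipschitz and differ from the true ones by at most $\min\{T^{1/2},n^{1/4}\}\sqrt{L\delta}$. The errors may be biased and discontinuous and may change between requests, but they may not depend on the internal random variables of the procedure. We also prove that, up to logarithmic factors, no procedure with polynomially many evaluations attains a smaller gradient error. The main tool is a finite-difference scheme that supplies directional derivatives on demand, at constant amortized cost, with accumulated error of order $n^{1/4}$ instead of $n^{1/2}$, up to a logarithm.
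\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Consider the problem
\begin{equation}\label{problem}
\begin{array}{cl}
\mbox{Minimize} & F(x)\\
\mbox{subject to} & H(x)=0,\quad x\in\Omega,
\end{array}
\end{equation}
where $F:\R^n\to\R$, $H:\R^n\to\R^m$, and $\Omega$ is nonempty, compact and convex. The gradients of $F,H_1,\dots,H_m$ are $L$-Lipschitz, but they cannot be computed. Only approximate values $f(x,y)$ and $h_i(x,y)$ are available, where the precision variable $y$ belongs to an abstract set $Y$. Their errors are bounded by $\delta$ and need not be continuous in $x$.

Bueno, Larreal and Mart\'{\i}nez \cite{blm} analyzed an Inexact Restoration method for \eqref{problem} in the case in which the approximations are smooth and their derivatives can be evaluated. They asked whether other strategies could take care of the algebraic constraints, and they left noisy derivative-free optimization for future research. We address the two questions together, assuming, unlike them, that an error bound is known. Can an arbitrary solver, written and analyzed for exact data, be run on inexact function values at essentially its original cost? If so, how much accuracy must be lost?

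Our approach is to restore the consistency of the data before the solver sees them. Each time that the solver requests a value, we make a few inexact evaluations and return a number. The returned numbers must all be exact values of one smooth function $\tilde F$ close to $F$, and likewise for the constraints. Whatever is known about the solver then applies to a nearby problem.

The difficulty is that answers cannot be withdrawn. If the solver requests values at $x$ and $x+tv$, with $t$ tiny, the two answers commit us to a directional derivative, which must be measured at once. A finite difference measures it with error of order $\sqrt{L\delta}$, and this cannot be improved for a single direction. After $n$ orthogonal directions, the gradient error is of order $\sqrt{nL\delta}$. A complete gradient can be estimated more accurately by randomization, but doing so at every request multiplies the cost of a derivative-free solver by $n$.

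We prove that neither loss is necessary. Up to logarithmic factors, the least gradient error that can be guaranteed for $T$ requests with polynomially many evaluations is
\begin{equation}\label{law}
\min\{T^{1/2},\,n^{1/4}\}\,\sqrt{L\delta},
\end{equation}
and polylogarithmically many evaluations per request suffice, on average, to attain it. The upper bound is Theorem~\ref{main}. It holds with high probability and increases the Lipschitz constant by a polylogarithmic factor. The lower bound is Theorem~\ref{lower}. It holds however large the Lipschitz constant of $\nabla\tilde F$ is allowed to be. As an application, Theorem~\ref{complexity} finds an $\epsilon$-approximate Fritz John point or infeasible stationary point of \eqref{problem} with order $n\epsilon^{-2}$ evaluations of each function, under errors of order $\epsilon^2/\sqrt n$, again up to logarithms.

The upper bounds have some restrictions. The solver is deterministic. The functions can be evaluated outside $\Omega$, and evaluations are counted separately for each function. The precision variable may depend on everything the solver has seen, but not on our internal random variables.

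Inexact Restoration was first applied to inexact evaluations in \cite{km}, and a derivative-free version for inexact objective functions appears in \cite{bkm}. Noise-tolerant versions of particular constrained methods, which take approximate derivatives as data, are given in \cite{cdw,ob,obn}. The choice of differencing intervals is studied in \cite{mw,sxxn}, and bounds of order $\sqrt{nL\delta}$ for finite differences and linear interpolation may be found in \cite{bccs}. The idea of modifying inexact answers online, so that an arbitrary algorithm sees exact data, is due to Kerger, Molinaro, Jiang and Basu \cite{kmjb}. They treat convex problems and require approximate subgradients. Their error grows linearly with $T$, and their smoothness constant grows by a factor of order $\sqrt{nT}$.

The exponent $1/4$ for the accuracy of a \emph{complete} smoothed gradient is implicit in the literature on randomized smoothing under bounded errors, see \cite{jlgj,rl}. Those papers also introduce the hidden-direction argument that we use in Theorem~\ref{lower}(b). What is new here is that this accuracy is reached one direction at a time, at constant amortized cost, against adaptively chosen directions, and consistently along the run of any solver. The dependence on $T$ in \eqref{law} is also new.

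We borrow several tools. Concentration of measure was applied to random central differences in \cite{shamir}. The Gaussian conditioning in Lemma~\ref{gauss} is of the kind used for bidiagonalization in \cite{silverstein}. Controlling adaptivity by counting transcripts comes from adaptive data analysis \cite{dwork}. We glue local models in the manner of Whitney \cite{whitney}, with logarithmic losses as in \cite{ln}, and we organize them by means of dyadic blocks \cite{bs} and ball growing \cite{ap,ls}.

Section~\ref{algorithms} contains the algorithms, Section~\ref{plan} outlines the proofs, and Section~\ref{assumptions} lists the assumptions. The finite-difference scheme is analyzed in Section~\ref{secslope}. The nearby problem is constructed in Section~\ref{secmain}, and its accuracy is shown to be optimal in Section~\ref{seclower}. Complexity results and conclusions are given in Sections~\ref{seccomp} and~\ref{conclusions}. The lemmas are proved in Appendix~A.

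\medskip
\noindent{\bf Notation}
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
\item $P_S$ is the Euclidean projection onto a closed convex set $S$.
\item A function is \emph{$K$-smooth} if its gradient exists and is $K$-Lipschitz on $\R^n$.
\item If $S$ is a subspace and $d\notin S$, then ${\rm orth}(d,S)=(d-P_Sd)/\|d-P_Sd\|$.
\item The constants implied by $O(\cdot)$ are absolute.
\end{enumerate}

\section{Algorithms}\label{algorithms}

The solver requests values at points $x^1,x^2,\dots$, and it is interrupted if it tries to make more than $T$ requests. The Consistency Restoration Algorithm (CORA) produces the answers. It obtains directional derivatives from Algorithm SLOPE. We describe both algorithms for $F$. Each $H_i$ is treated in the same way, with independent random variables.

Given a failure probability $\eta\in(0,1)$, define
\begin{equation}\label{param}
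\begin{gathered}
\Lambda=\left\lceil\log_2\frac{16(m+1)T}{\eta}\right\rceil,\qquad A=\min\{T,\sqrt n\},\\
E=67\sqrt{\Lambda AL\delta},\qquad \rho=\frac{E}{2\Lambda L}.
\end{gathered}
\end{equation}
Note that $\Lambda\ge4+\log_2T$.

\subsection{Consistency Restoration Algorithm (CORA)}

Each requested point $x^j$ carries an affine model, which is used within distance $\rho$ of $x^j$. Its slope is fixed only on a subspace $V_j$, which grows when later requests make this necessary. The algorithm has three ingredients.

\step{Weights.} Let $\Theta(s)=1-(1-2s)_+^4$ for $s\ge0$, let $\Phi_0=0$, and define
\begin{equation}\label{weights}
\phi_j(x)=\Big(1-\frac{\|x-x^j\|^2}{\rho^2}\Big)_+^{\Lambda},\quad
\Phi_j=\sum_{i\le j}\phi_i,\quad
\omega_j=\Theta(\Phi_j)-\Theta(\Phi_{j-1}).
\end{equation}
The function $\omega_j$ depends only on $x^1,\dots,x^j$.

\step{Blocks.} For integers $e,s\ge0$, we call $I$ a \emph{block of level $e$}, and $I^+$ its \emph{successor}, if
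\[
I=\{2s2^e+1,\dots,(2s+1)2^e\},\qquad I^+=\{(2s+1)2^e+1,\dots,(2s+2)2^e\}.
\]
For each level, the sets $I\cup I^+$ partition the positive integers. If $j<k$, exactly one block satisfies $j\in I$ and $k\in I^+$. Its level is the position of the highest binary digit in which $j-1$ and $k-1$ differ. At most $\Lambda$ levels occur for $k\le T$.

\step{Groups.} Once the points of a block are known, its indices are divided into \emph{groups}, in successive rounds. At the beginning of a round, $R$ is the set of indices of the block that have no group yet. While $R\ne\emptyset$, take $c=\min R$ and define
\[
R_t=\{j\in R:\|x^j-x^c\|\le2\rho t\}.
\]
For the least integer $t\ge0$ such that $|R_{t+1}|\le2|R_t|$, declare $G=R_t$ a group with center $z_G=x^c$, and remove $R_{t+1}$ from $R$. Rounds are repeated until every index has a group. A point $x$ is \emph{near} $G$ if $\|x-x^j\|\le\rho$ for some $j\in G$.

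\medskip
\noindent{\bf Algorithm 2.1 (CORA)}

On receiving $x^k$, execute the following steps. All the evaluations made during these steps use the precision variable $y^k$.

\step{Step 1. New model.} Compute $f^k=f(x^k,y^k)$. Set $a_k\leftarrow0$ and $V_k\leftarrow\{0\}$.

\step{Step 2. Measurement.} For each block $I$ with $k\in I^+$, execute Steps 2.1 and 2.2.

\step{Step 2.1.} If $k=\min I^+$, divide $I$ into groups. For each group $G$, start a copy of SLOPE with center $z_G$, and set $p_G\leftarrow0$ and $S_G\leftarrow\{0\}$.

\step{Step 2.2.} For each group $G$ of $I$, scan the indices $i\in I\cup I^+$, $i\le k$, such that $x^i$ is near $G$. Whenever $x^i-z_G\notin S_G$, submit $v={\rm orth}(x^i-z_G,S_G)$ to the copy of SLOPE that belongs to $G$, receive a number $\alpha$, and set
\[
p_G\leftarrow p_G+\alpha v,\qquad S_G\leftarrow S_G+\R v.
\]

\step{Step 3. Extension of old models.} For each $j<k$ with $\|x^k-x^j\|\le\rho$ and $x^k-x^j\notin V_j$, let $I$ be the block with $j\in I$ and $k\in I^+$, and let $G$ be the group of $I$ that contains $j$. With $v={\rm orth}(x^k-x^j,V_j)$, set
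\[
a_j\leftarrow a_j+(p_G^Tv)\,v,\qquad V_j\leftarrow V_j+\R v.
\]

\step{Step 4. Answer.} Return
\begin{equation}\label{answer}
b^k=\sum_{j\le k}\omega_j(x^k)\,\big[f^j+a_j^T(x^k-x^j)\big].
\end{equation}

\step{Remark.} The solver may also ask for the derivative along a vector $u$ at a point $x^k$ already requested. This counts as one more request. CORA takes the first $t\in\{1,\frac12,\frac14,\dots\}$ such that $\|x^k+tu-x^j\|\le\rho$ for all $j\le k$ with $\|x^k-x^j\|<\rho$. It processes the point $x^k+tu$ as above, and then returns
\begin{equation}\label{deranswer}
\sum_{j\le k}\Big(\nabla\omega_j(x^k)^Tu\,\big[f^j+a_j^T(x^k-x^j)\big]+\omega_j(x^k)\,a_j^Tu\Big).
\end{equation}
Thus, solvers that use gradients are included, and a gradient costs $n$ requests.

\subsection{Algorithm for directional derivatives}

A copy of SLOPE has a fixed center $z$. It receives orthonormal vectors $v_1,v_2,\dots$, and it must return an estimate $\alpha_i$ of $\nabla F(z)^Tv_i$ before seeing $v_{i+1}$. With $y$ the current precision variable, write
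\[
D_t(w)=\frac{f(z+tw,y)-f(z-tw,y)}{2t},
\]
and define
\[
t_0=\sqrt{2\delta/L},\quad \sigma=n^{-1/4}\sqrt{\delta/L},\quad \nu=n^{1/4}\sqrt{L\delta},\quad \ell_0=\max\{\lceil\sqrt n\,\rceil,\Lambda\}.
\]
For $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, the indices $\ell<i\le2\ell$ form the \emph{epoch of length $\ell$}.

\medskip
\noindent{\bf Algorithm 2.2 (SLOPE)}

On receiving $v_i$, execute the following steps.

\step{Step 1.} If $i\le\ell_0$, return $\alpha_i=D_{t_0}(v_i)$. Otherwise, let $\ell$ be the length of the epoch of $i$, and put $N=30\ell$ and $\gamma=44\nu/\sqrt\ell$.

\step{Step 2.} If $i=\ell+1$, draw $W\in\R^{n\times N}$ with independent standard normal entries. Store the vector $d\in\R^N$ whose $j$th entry is $D_\sigma$ at the $j$th column of $W$. Let $Q$ be the identity matrix of order $N$.

\step{Step 3.} Compute $\kappa_i=\|QW^Tv_i\|$. If $\kappa_i=0$, return $\alpha_i=0$. Otherwise, set
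\[
u_i=QW^Tv_i/\kappa_i,\qquad w_i=Wu_i-\kappa_iv_i,\qquad Q\leftarrow Q-u_iu_i^T.
\]

\step{Step 4.} Return as $\alpha_i$ the element of $\gamma\mathbb Z$ nearest to
\begin{equation}\label{estimate}
\hat\alpha_i=\frac{u_i^Td-D_\sigma(w_i)}{\kappa_i},
\end{equation}
taking the smaller one in case of a tie.

\step{Remark.} The number $u_i^Td$ estimates the derivative along $Wu_i$, using only stored data. This vector has a large component along $v_i$, of order $\sqrt N$. The remainder $w_i$ behaves as an ordinary Gaussian vector, and one new difference removes its contribution. So \eqref{estimate} divides the errors by $\sqrt N$, as a long step along $v_i$ would do, but it avoids the truncation error of such a step. The rounding limits what the solver can learn about $W$.

\section{Plan of the proofs}\label{plan}

\begin{enumerate}
\item In Section~\ref{secslope} we show that the errors of a whole epoch of SLOPE have Euclidean norm $O(\nu)$, whatever its length. For directions fixed in advance, this fails with probability exponentially small in the length. The rounding leaves few enough possible sequences of directions for a union bound.
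\item In Section~\ref{secmain} we show that each request generates at most $\Lambda^2$ directions and that each model takes its slope from at most $\Lambda$ groups. At the end of the run we complete the slopes with the true gradients, in the directions that were never needed, and glue the models. This completion is used only in the proof.
\item In Section~\ref{seclower} we construct errors that conceal each directional derivative until the answer that depends on it has been given. About $\sqrt n$ directions can be concealed in succession.
\item In Section~\ref{seccomp} we translate guarantees for exact solvers into guarantees for \eqref{problem}.
\end{enumerate}

\section{General Assumptions}\label{assumptions}

\noindent{\bf Assumption G1} Smoothness: The functions $F,H_1,\dots,H_m$ are $L$-smooth, with $L>0$.

\step{Assumption G2} Bounded errors: There is $\delta>0$ such that, for all $x\in\R^n$ and every precision variable $y$ that may be used,
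\[
|f(x,y)-F(x)|\le\delta,\qquad |h_i(x,y)-H_i(x)|\le\delta,\quad i=1,\dots,m.
\]

\step{Assumption G3} Information: The $k$th request and the precision variable $y^k$ are determined by the answers given to the previous requests.

\smallskip
The rules in G3 are arbitrary and may depend on the problem. In particular, G3 holds for a deterministic solver when $y^k$ is constant or follows a schedule. All maps are assumed to be measurable.

\section{Theoretical Results Concerning SLOPE}\label{secslope}

In this section we assume G1 and G2, and we write $a=\nabla F(z)$. The truncation error of $D_\sigma$ is
\[
\tau(w)=\frac{F(z+\sigma w)-F(z-\sigma w)}{2\sigma}-a^Tw.
\]
This function is odd and satisfies $\|\nabla\tau(w)\|\le L\sigma\|w\|$. Let $\bar\tau=\tau\circ P_B$, where $B=\{w:\|w\|\le5\sqrt n\}$. Since $L\sigma\sqrt n=\delta/\sigma=\nu$, the function $\bar\tau$ is odd and $5\nu$-Lipschitz, and
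\begin{equation}\label{differr}
|D_\sigma(w)-a^Tw|\le|\bar\tau(w)|+\nu\qquad\mbox{for all }w\in B.
\end{equation}
When we discuss a single epoch, we number its directions starting from $1$.

Lemma~\ref{gauss} gives the distribution of the quantities computed at Step~3 when the directions do not depend on $W$.

\begin{lemma}\label{gauss}
Suppose that an epoch of length $\ell$ receives fixed orthonormal vectors $v_1,\dots,v_s$, with $s\le\ell$. Let $P_i$ be the projector onto $\{v_1,\dots,v_i\}^\perp$. Then $\kappa_i^2$ is chi-squared with $N-i+1$ degrees of freedom, and $w_1,\dots,w_s$ are independent centered Gaussian vectors with covariances $P_1,\dots,P_s$.
\end{lemma}

Lemma~\ref{tails} collects the three tail bounds that we need.

\begin{lemma}\label{tails}
Let $1\le\ell\le n$, $N=30\ell$ and $s\le N$. Let $w_1,\dots,w_s\in\R^n$ be independent centered Gaussian vectors whose covariances are orthogonal projectors. Let $\kappa^2$ be chi-squared with at least $29\ell$ degrees of freedom. Then each of the events
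\[
\|w_i\|>5\sqrt n\ \mbox{ (for a given $i$)},\qquad \sum_{i=1}^s\bar\tau(w_i)^2>100\nu^2N,\qquad \kappa^2<N/4
\]
has probability at most $e^{-8\ell}$.
\end{lemma}

In the following theorem the directions may react to the estimates.

\begin{theorem}\label{slope}
Consider a copy of SLOPE that receives at most $T$ directions. Suppose that its center, each direction, and each precision variable are determined by the earlier outputs of the copy and by outside random variables independent of its matrices. Then the first $s$ directions cost at most $122s$ evaluations and, with probability at least $1-e^{-2\Lambda}$,
\begin{equation}\label{slopebound}
\sum_i\big(\alpha_i-\nabla F(z)^Tv_i\big)^2\le E^2,
\end{equation}
where the sum extends over all the directions received.
\end{theorem}

\begin{proof}
Each direction costs at most two evaluations, and opening an epoch of length $\ell$ costs $60\ell$. The lengths of the epochs opened by the first $s$ directions add up to less than $2s$. This proves the bound on the cost.

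Consider the epoch of length $\ell$. Condition on the outside variables and on the matrices of the earlier epochs. This fixes $z$ and determines whether the epoch is opened. Suppose that it is, so that $\ell<n$. Each direction $v_i$ of the epoch is now a fixed function of the outputs $\alpha_1,\dots,\alpha_{i-1}$ of the epoch.

\emph{Counting histories.} A \emph{history} of length $s\le\ell$ is a sequence $(\alpha_1,\dots,\alpha_s)\in(\gamma\mathbb Z)^s$ which, when used as the sequence of outputs, makes the epoch receive at least $s$ directions. It is \emph{accurate} if
\begin{equation}\label{accurate}
\sum_{i\le s}(\alpha_i-a^Tv_i)^2\le(66\nu)^2=\tfrac94\gamma^2\ell.
\end{equation}
These notions do not involve $W$. The empty history is accurate, and so is every prefix of an accurate history.

Give each history the weight $\exp(-\sum_{i\le s}(\alpha_i-a^Tv_i)^2/\gamma^2)$. For every real $t$ we have $\sum_{j\in\mathbb Z}e^{-(j-t)^2}\le1+\sqrt\pi<3$. Summing over the last entry first, we see that the histories of length $s$ have total weight at most $3^s$. An accurate history has weight at least $e^{-9\ell/4}$. Hence the number of accurate histories of length less than $\ell$ is at most $3^\ell e^{9\ell/4}\le e^{3.35\ell}$.

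\emph{Exceptional events.} Take an accurate history of length $s<\ell$ after which a further direction is submitted. It determines fixed vectors $v_1,\dots,v_{s+1}$. Apply Step~3 to these vectors and $W$. By Lemmas~\ref{gauss} and~\ref{tails}, the inequalities
\begin{equation}\label{good1}
\kappa_{s+1}\ge\frac{\sqrt N}{2},\qquad \|w_{s+1}\|\le5\sqrt n,\qquad \sum_{i\le s+1}\bar\tau(w_i)^2\le100\nu^2N
\end{equation}
hold except with probability $3e^{-8\ell}$. By Lemma~\ref{tails}, the columns $W_j$ of $W$ satisfy
\begin{equation}\label{good2}
\max_j\|W_j\|\le5\sqrt n,\qquad \sum_{j\le N}\bar\tau(W_j)^2\le100\nu^2N
\end{equation}
except with probability $(30\ell+1)e^{-8\ell}$. Therefore, except with probability
\[
(3e^{3.35\ell}+30\ell+1)\,e^{-8\ell}\le e^{-3\ell},
\]
we have \eqref{good2}, and we have \eqref{good1} for all such histories simultaneously. Assume that this is the case.

\emph{The actual history is accurate.} Suppose that the first $s<\ell$ actual outputs form an accurate history and that a further direction arrives. Put $\xi=d-W^Ta$ and $\xi_i'=D_\sigma(w_i)-a^Tw_i$ for $i\le s+1$. Use \eqref{good1} for this history and its prefixes, together with \eqref{good2} and \eqref{differr}. We get $\kappa_i\ge\sqrt N/2$ for $i\le s+1$, and
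\[
\|\xi\|\le11\nu\sqrt N,\qquad \|\xi'\|\le11\nu\sqrt N.
\]
Since $Wu_i-w_i=\kappa_iv_i$, formula \eqref{estimate} gives
\[
\hat\alpha_i-a^Tv_i=\frac{u_i^T\xi-\xi_i'}{\kappa_i}.
\]
The vectors $u_i$ are orthonormal. So, by Bessel's inequality,
\[
\Big(\sum_{i\le s+1}(\hat\alpha_i-a^Tv_i)^2\Big)^{1/2}\le\frac{2}{\sqrt N}\big(\|\xi\|+\|\xi'\|\big)\le44\nu.
\]
Rounding adds at most $\gamma\sqrt\ell/2=22\nu$. Thus the first $s+1$ outputs form an accurate history. By induction, \eqref{accurate} holds for the whole epoch.

\emph{Adding the epochs.} The probability that some epoch violates \eqref{accurate} is at most $\sum_{j\ge0}e^{-3\cdot2^j\ell_0}\le e^{-2\Lambda}$. There are at most $\Lambda$ epochs. If there is one, then $T>\sqrt n$, and so $\nu^2=AL\delta$. Step~1 treats at most $\min\{T,\ell_0\}\le\Lambda A$ directions, each with error at most $Lt_0/2+\delta/t_0=\sqrt{2L\delta}$. Consequently, the sum in \eqref{slopebound} is at most $(2+66^2)\Lambda AL\delta\le E^2$.
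\end{proof}

\section{The answers are exact for a nearby problem}\label{secmain}

The first lemma says that groups are small and that no point is near many of them. It covers points that are requested after the groups have been formed.

\begin{lemma}\label{groups}
If $j$ belongs to the group $G$, then $\|x^j-z_G\|\le2\Lambda\rho$. Every $x\in\R^n$ is near at most $\Lambda$ groups of a given block.
\end{lemma}

The second lemma says that later models never alter an earlier answer, and that the derivatives of the weights grow only polylogarithmically with $T$.

\begin{lemma}\label{partition}
The functions $\omega_j$ are nonnegative and of class $C^2$, and $\sum_j\omega_j\le1$. The function $\omega_j$ and its first two derivatives vanish wherever $\|x-x^j\|\ge\rho$. In a neighborhood of $x^k$ we have $\sum_{j\le k}\omega_j=1$ and $\omega_j=0$ for $j>k$. Moreover, for all $x$,
\[
\sum_j\|\nabla\omega_j(x)\|=O(\Lambda/\rho),\qquad \sum_j\|\nabla^2\omega_j(x)\|=O(\Lambda^2/\rho^2).
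\]
\end{lemma}

The third lemma bounds the error of each slope on the subspace where it has been fixed.

\begin{lemma}\label{slopes}
Suppose that G1 holds and that every copy of SLOPE satisfies \eqref{slopebound}. Then, at the end of the run, for every $j$,
\[
\|a_j-P_{V_j}\nabla F(x^j)\|\le4\Lambda^{3/2}L\rho.
\]
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c_0\ge1$ with the following property. Suppose that Assumptions G1--G3 hold and that CORA receives at most $T$ requests. With $\Lambda$ and $A$ as in \eqref{param}, define
\begin{equation}\label{constants}
K=c_0\Lambda^{7/2}L,\qquad \epsilon_0=c_0\Lambda^{1/2}A\delta,\qquad \epsilon_1=c_0\Lambda^2\sqrt{AL\delta}.
\end{equation}
Then CORA makes at most $123\Lambda^2T$ evaluations of each of $f,h_1,\dots,h_m$. With probability at least $1-\eta$, there exist $K$-smooth functions $\tilde F,\tilde H_1,\dots,\tilde H_m$ for which all the answers are exact and such that
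\begin{equation}\label{close}
|\tilde F(x)-F(x)|\le\epsilon_0,\qquad \|\nabla\tilde F(x)-\nabla F(x)\|\le\epsilon_1\qquad\mbox{for all }x\in\R^n,
\end{equation}
with the same bounds for each $\tilde H_i-H_i$.
\end{theorem}

\begin{proof}
\emph{Cost.} For each level, an index $i$ belongs to one set $I\cup I^+$. By Lemma~\ref{groups}, $x^i$ is near at most $\Lambda$ groups of $I$, and it generates at most one direction for each. So at most $\Lambda^2T$ directions are submitted for each function. By Theorem~\ref{slope}, the number of evaluations is at most $T+122\Lambda^2T$.

\emph{Probability.} Label each copy of SLOPE by its function, the level of its block, and the index of its center. There are at most $(m+1)\Lambda T$ possible labels. We may suppose that independent matrices have been drawn in advance for all labels and epochs.

Fix a label, and regard the matrices of the other labels as outside variables. By G3, the copy influences the rest of the run only through its outputs. Hence Theorem~\ref{slope} applies to it. Therefore all copies satisfy \eqref{slopebound}, except with probability
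\[
(m+1)\Lambda Te^{-2\Lambda}\le(m+1)T2^{-\Lambda}\le\eta.
\]
From now on we assume that they do. We construct $\tilde F$, the construction of $\tilde H_i$ being identical.

\emph{Construction.} Using the final values of $a_j$ and $V_j$, define
\[
M_j(x)=f^j+\big(a_j+P_{V_j^\perp}\nabla F(x^j)\big)^T(x-x^j),\qquad r_j=M_j-F,
\]
and
\[
\tilde F=F+\sum_j\omega_jr_j.
\]
By Lemma~\ref{partition}, $\tilde F=\sum_{j\le k}\omega_jM_j$ in a neighborhood of $x^k$. Only indices with $\|x^k-x^j\|<\rho$ contribute to the value or the gradient of this sum at $x^k$. For these indices, $x^k-x^j\in V_j$ when Step~4 is executed. Everything that is added to the slope afterwards is orthogonal to the subspace $V_j$ of that moment. So the bracket in \eqref{answer} equals $M_j(x^k)$, and $\tilde F(x^k)=b^k$.

If the derivative along $u$ is requested, then, after the point $x^k+tu$ has been processed, $V_j$ contains both $x^k-x^j$ and $x^k+tu-x^j$ for the same indices $j$. Hence $u\in V_j$, and \eqref{deranswer} equals $\nabla\tilde F(x^k)^Tu$.

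\emph{Estimates.} By \eqref{param}, $\delta\le\Lambda L\rho^2/1000$. If $\|x-x^j\|\le\rho$, then G1, G2 and Lemma~\ref{slopes} give
\begin{align*}
|r_j(x)|&\le\delta+4\Lambda^{3/2}L\rho^2+\tfrac12L\rho^2\le5\Lambda^{3/2}L\rho^2,\\
\|\nabla r_j(x)\|&\le4\Lambda^{3/2}L\rho+L\rho\le5\Lambda^{3/2}L\rho.
\end{align*}
By Lemma~\ref{partition}, it follows that $|\tilde F-F|\le5\Lambda^{3/2}L\rho^2$ and $\|\nabla\tilde F-\nabla F\|=O(\Lambda^{5/2}L\rho)$ everywhere. Since $L\rho=\frac{67}{2}\sqrt{AL\delta/\Lambda}$, we obtain \eqref{close}.

Finally, $\nabla\tilde F$ is locally Lipschitz. At every point where $\nabla F$ is differentiable, hence almost everywhere,
\[
\nabla^2\tilde F=\Big(1-\sum_j\omega_j\Big)\nabla^2F+\sum_j\big(r_j\nabla^2\omega_j+\nabla\omega_j\nabla r_j^T+\nabla r_j\nabla\omega_j^T\big).
\]
The norm of this matrix is $O(\Lambda^{7/2}L)$. Thus $\tilde F$ is $K$-smooth if $c_0$ is large enough.
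\end{proof}

\noindent{\bf Remark.} If SLOPE always uses Step~1, then \eqref{slopebound} holds surely with $A$ replaced by $\min\{T,n\}$. This gives a deterministic version of Theorem~\ref{main}, with that larger value of $A$. It does not need G3, and it evaluates all the functions at the same points.

\section{The accuracy cannot be improved}\label{seclower}

In this section $m=0$. A \emph{repair procedure} is any procedure, possibly randomized, that receives requests for values one at a time, evaluates $f(\cdot,y^k)$ at points of its choice, and answers each request before receiving the next one. We suppose that it never makes more than $N_{ev}\ge1$ evaluations in total.

We use L\'evy's inequality \cite[Section 14.3]{matousek} in the following form. If $\varphi$ is odd and $q$-Lipschitz on the unit sphere of $\R^p$, and $u$ is uniformly distributed on that sphere, then
\begin{equation}\label{levy}
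\Pr(|\varphi(u)|>t)\le4\exp\big(-pt^2/(2q^2)\big).
\end{equation}

\begin{theorem}\label{lower}
Let a repair procedure and numbers $L,\delta,K>0$ be given. Let $q\ge1$ be an integer such that $q^2\ln(32N_{ev})\le n$.

{\rm(a)} If $T\ge q+1$, there exist $F$, $f$, and fixed sequences of at most $T$ requests and precision variables, satisfying G1--G3, with the following property. With probability at least $3/8$, every $K$-smooth function $\tilde F$ for which the answers are exact satisfies
\[
\|\nabla\tilde F(0)-\nabla F(0)\|\ge\tfrac1{37}\sqrt{qL\delta}.
\]

{\rm(b)} If $T\ge n+1$, the same holds with a constant precision variable.
\end{theorem}

Choosing the largest admissible $q$, we see that $\epsilon_1$ in \eqref{constants} is optimal, up to logarithmic factors, whenever $T\ge2$, $n\ge\ln(32N_{ev})$, and $N_{ev}$ is polynomial in $n$ and $T$.

\begin{proof}
Rescaling the variables and the values, we may assume that $L=\delta=1$. Note that $q\le n/2$. Let $\zeta(x)=(1-\|x\|^2/q)_+^2$. Then $0\le\zeta\le1$, $\|\nabla\zeta\|\le2/\sqrt q$, and $\zeta$ is $(8/q)$-smooth. Suppose that $\Psi$ satisfies
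\begin{equation}\label{psi}
\Psi(0)=0,\qquad |\Psi|\le q,\qquad \|\nabla\Psi\|\le\sqrt q,\qquad \|\nabla^2\Psi\|\le1.
\end{equation}
By the product rule, $F=\zeta\Psi/13$ is $1$-smooth and $\nabla F(0)=\nabla\Psi(0)/13$. We choose $\Psi$ at random and prove that the conclusion holds with probability at least $3/8$. By averaging, some fixed $\Psi$ then has the stated property.

(a) Let $v_1,\dots,v_q$ be a uniformly distributed orthonormal frame, and let $s_1,\dots,s_q$ be independent uniform signs, independent of the frame. For $i=0,\dots,q$, define
\[
\Psi(x)=\sum_{j=1}^qs_j\sin(v_j^Tx),\qquad F_i(x)=\frac{\zeta(x)}{13}\sum_{j<i}s_j\sin(v_j^Tx).
\]
Then \eqref{psi} holds. Let $f(x,i)=F_i(x)$ if $|F_i(x)-F(x)|\le1$, and $f(x,i)=F(x)$ otherwise. Number the requests from $0$ to $q$. They are $0,tv_1,\dots,tv_q$, with $t=1/(13K)$, and request $i$ uses the precision variable $i$.

Consider the \emph{ideal run}, in which every evaluation made during request $i$ returns $F_i(x)$. Let $x$ be the point of one such evaluation. It is determined by the random choices of the procedure, the signs, and $v_1,\dots,v_i$. Condition on these variables. If $\|x\|\ge\sqrt q$, then $F(x)=F_i(x)=0$. Otherwise, $(v_j^Tx)_{j>i}$ is distributed as $q-i$ coordinates of a uniform point on a sphere of radius at most $\sqrt q$ in $\R^{n-i}$. So $\sum_{j>i}s_j\sin(v_j^Tx)$ is an odd, $q$-Lipschitz function of a uniform unit vector. By \eqref{levy}, its absolute value exceeds $12$ with probability at most
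\[
4e^{-36n/q^2}\le\frac{1}{8N_{ev}}.
\]
When it does not, $|F(x)-F_i(x)|\le(1+12)/13=1$. Therefore the actual run coincides with the ideal run with probability at least $7/8$.

Let $b^0,\dots,b^q$ be the answers in the ideal run, and put $\beta_i=(b^i-b^0)/t$. The number $\beta_i$ does not depend on $s_i,\dots,s_q$. So, given the frame, the random choices of the procedure and $s_1,\dots,s_{i-1}$, the event $s_i\beta_i\le0$ has probability at least $1/2$. By comparison with a binomial variable, with probability at least $1/2$ this event occurs for at least $q/2$ indices.

If $\tilde F$ is $K$-smooth and reproduces the answers, then
\[
|\nabla\tilde F(0)^Tv_i-\beta_i|\le Kt/2=1/26.
\]
On the other hand, $\nabla F(0)^Tv_i=s_i/13$. Hence each index with $s_i\beta_i\le0$ contributes an error of at least $1/26$ along $v_i$. With probability at least $1/2-1/8$, the gradient error in the actual run is thus at least $\sqrt{q/2}/26\ge\sqrt q/37$.

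(b) Let $u$ be a uniform unit vector, and let $\Psi(x)=q\sin(u^Tx/\sqrt q)$, which satisfies \eqref{psi}. Let $f(x)=0$ if $|F(x)|\le1$, and $f(x)=F(x)$ otherwise. The requests are $0,te_1,\dots,te_n$, with $t=1/(13K\sqrt n)$.

In the ideal run all evaluations return $0$, so this run is independent of $u$. The inequality $|F(x)|>1$ requires $\|x\|<\sqrt q$ and $\sqrt q\,|u^Tx|>13$. By \eqref{levy}, the actual and ideal runs again coincide with probability at least $7/8$. With $\beta\in\R^n$ defined as before, $\|\nabla\tilde F(0)-\beta\|\le1/26$. With probability at least $1/2$ we have $u^T\beta\le0$. Since $\nabla F(0)=\sqrt q\,u/13$, the error is then at least $\sqrt q/26$.
\end{proof}

\section{Complexity}\label{seccomp}

For $x\in\Omega$, $\lambda_0\ge0$ and $\lambda\in\R^m$, define
\[
\pi(x,\lambda_0,\lambda)=\Big\|P_\Omega\Big(x-\lambda_0\nabla F(x)-\sum_i\lambda_i\nabla H_i(x)\Big)-x\Big\|.
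\]
Let $\tilde\pi$ be the same quantity for $(\tilde F,\tilde H)$. We call a problem \emph{nearby} if its functions are $K$-smooth and satisfy \eqref{close}, with the constants \eqref{constants}. The following corollary transfers worst-case guarantees from exact to inexact data.

\begin{cor}\label{transfer}
Suppose that G1--G3 hold, and that a deterministic solver stops after at most $T$ requests on every nearby problem. Then, with probability at least $1-\eta$, the solver combined with CORA stops after at most $123\Lambda^2T$ evaluations of each function, and it returns the output of its exact run on a nearby problem $(\tilde F,\tilde H)$. For this problem and all $x,\lambda_0,\lambda$,
\[
\|H(x)\|_\infty\le\|\tilde H(x)\|_\infty+\epsilon_0,\qquad
\pi(x,\lambda_0,\lambda)\le\tilde\pi(x,\lambda_0,\lambda)+(\lambda_0+\|\lambda\|_1)\epsilon_1.
\]
\end{cor}

\begin{proof}
On the event described in Theorem~\ref{main}, the answers are exact for a nearby problem. By induction on the requests, the solver follows its exact run on that problem, so it is not interrupted. The inequalities follow from \eqref{close} and the nonexpansiveness of $P_\Omega$.
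\end{proof}

The number $K$ depends on $T$ only through $\Lambda$. So a suitable $T$ exists whenever the solver has a complexity bound that is polynomial in $K$, $\epsilon_0$ and $\epsilon_1$. We finish with an example that needs no constraint qualification. Define
\[
\chi(x)=\min_{\lambda_0\ge0,\ \lambda_0+\|\lambda\|_1=1}\ \max\big\{\pi(x,\lambda_0,\lambda),\ \|H(x)\|_\infty-\lambda^TH(x)\big\}.
\]
If $H(x)=0$, then $\chi(x)=0$ means that $x$ is a Fritz John point. If $H(x)\ne0$, it forces $\lambda_0=0$ and means that $x$ is stationary for $\|H\|_\infty$ on $\Omega$.

Lemma~\ref{solver} provides an exact solver. It is a standard construction, in the spirit of the two-phase method of \cite{cgt}, and we include it for completeness.

\begin{lemma}\label{solver}
Let $K\ge1$ and $\epsilon\in(0,1)$. There is a deterministic solver with the following property. If $F,H_1,\dots,H_m$ are $K$-smooth and
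\[
\max_\Omega\|H\|_\infty+\max_\Omega F-\min_\Omega F\le\Gamma,
\]
then it finds $x\in\Omega$ with $\chi(x)\le2\epsilon$, using exact values and gradients at no more than $1+2K\Gamma\epsilon^{-2}$ points.
\end{lemma}

\begin{theorem}\label{complexity}
Suppose that G1--G3 hold with $L\ge1$. Let $\epsilon,\eta\in(0,1)$ and
\[
\Gamma\ge1+\max_\Omega\|H\|_\infty+\max_\Omega F-\min_\Omega F.
\]
Let $T$ be the least positive integer such that $T\ge(n+1)(1+2K\Gamma\epsilon^{-2})$, with $K$ as in \eqref{constants}, so that $\Lambda=O(\log(2n(m+1)L\Gamma/(\epsilon\eta)))$. Suppose that
\[
\delta\le\frac{\epsilon^2}{3c_0^2\Lambda^4L\sqrt n}.
\]
Then, with probability at least $1-\eta$, the solver of Lemma~\ref{solver} combined with CORA finds $x\in\Omega$ with $\chi(x)\le3\epsilon$ for the true problem. It uses $O(\Lambda^{11/2}nL\Gamma\epsilon^{-2})$ inexact values of each function and no derivatives.
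\end{theorem}

\begin{proof}
The bound on $\delta$ gives $\epsilon_0\le\epsilon/3$ and $\epsilon_1\le\epsilon$. So every nearby problem satisfies the hypotheses of Lemma~\ref{solver}. Each point costs $n+1$ requests, and therefore Corollary~\ref{transfer} applies. In passing from the nearby problem to the true one, the two terms in the definition of $\chi$ increase by at most $\epsilon_1$ and $2\epsilon_0$, respectively. Hence $\chi(x)\le3\epsilon$. By minimality, $T=O(nK\Gamma\epsilon^{-2})$, which gives the number of evaluations.
\end{proof}

\section{Conclusions}\label{conclusions}

When an error bound is known, the treatment of inexact values can be separated from the treatment of the algebraic constraints, even if no derivatives are available. The constraints can be left to any deterministic solver, at a polylogarithmic increase in the number of evaluations and in the Lipschitz constant. The price in gradient accuracy is \eqref{law}, up to logarithms. It grows as ordinary finite differences suggest during the first $\sqrt n$ requests, and afterwards it essentially stops growing.

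The results concern the number of evaluations. The constants are large, and we make no claim about practical performance.

Several questions remain. We do not know whether the logarithmic factors can be removed, which would permit infinite runs. When one simulation returns all the $m+1$ functions together, it would be useful to share the random directions among them, but our count of histories does not allow this without a factor $m+1$. The nearby problem depends on the run, so probabilistic guarantees of randomized solvers do not follow from Corollary~\ref{transfer}. Finally, the corresponding law for solvers that use gradients and rely on Lipschitz Hessians, such as quasi-Newton methods, is not determined here.

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{gauss}}

\begin{proof}
Let $Q_i$ be the matrix $Q$ after $i$ directions, and let $P_0$ be the identity. Then $Q_i$ is the projector onto $\{u_1,\dots,u_i\}^\perp$. We have $v_i^TWu_i=\kappa_i$. For $j<i$, the vector $W^Tv_j$ lies in the span of $u_1,\dots,u_j$, so $v_j^TWu_i=0$. Therefore $w_i=P_iWu_i$.

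Put $Z_i=P_iWQ_i$. We claim that, given $(\kappa_j,u_j,w_j)_{j\le i}$, the matrix $Z_i$ is distributed as $P_iW'Q_i$, where $W'$ is a new standard Gaussian matrix. This is clear for $i=0$. Assume it for $i-1$, and condition on $(\kappa_j,u_j,w_j)_{j<i}$.

The vector $Z_{i-1}^Tv_i=Q_{i-1}W^Tv_i=\kappa_iu_i$ is centered Gaussian with covariance $Q_{i-1}$, a projector of rank $N-i+1$. This gives the distribution of $\kappa_i^2$, and shows that $\kappa_i>0$ almost surely. Since $P_iv_i=0$, this vector is independent of $P_iZ_{i-1}$. Condition on it as well. Then
\[
w_i=P_iZ_{i-1}u_i\qquad\mbox{and}\qquad Z_i=P_iZ_{i-1}Q_i
\]
are independent, because $Q_iu_i=0$. The first is centered Gaussian with covariance $P_i$, and the second is distributed as claimed. The conditional law of $w_i$ does not depend on the earlier variables, so $w_1,\dots,w_s$ are independent.
\end{proof}

\subsection{Proof of Lemma~\ref{tails}}

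\begin{proof}
We use Gaussian concentration \cite[Theorems 5.5 and 5.6]{blmbook}. If $X$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\Ex e^{t(X-\Ex X)}\le e^{t^2/2}$ for all real $t$, and $\Pr(X-\Ex X>t)\le e^{-t^2/2}$ for $t>0$.

Since $\Ex\|w_i\|\le\sqrt n$, the first event has probability at most $e^{-8n}\le e^{-8\ell}$.

The variable $X_i=\bar\tau(w_i)/(5\nu)$ is a $1$-Lipschitz function of a standard Gaussian vector. Its mean is zero because $\bar\tau$ is odd. If $Z$ is an independent standard normal variable, then
\[
\Ex e^{X_i^2/4}=\Ex e^{X_iZ/\sqrt2}\le\Ex e^{Z^2/4}=\sqrt2.
\]
By independence and Markov's inequality,
\[
\Pr\Big(\sum_iX_i^2>4N\Big)\le2^{N/2}e^{-N}\le e^{-N/2}\le e^{-8\ell}.
\]

Finally, if $\kappa^2$ has $p\ge29\ell$ degrees of freedom, then $\Ex e^{-3\kappa^2/2}=2^{-p}$. Hence $\Pr(\kappa^2<N/4)\le e^{3N/8}2^{-29\ell}\le e^{-8\ell}$.
\end{proof}

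\subsection{Proof of Lemma~\ref{groups}}

\begin{proof}
The minimality of $t$ implies $|R_t|\ge2^t$. So $t\le\log_2T\le\Lambda$, which proves the first statement.

After $R_{t+1}$ is removed, every point whose index remains in $R$ is at distance greater than $2\rho$ from all the points of the group $R_t$. Hence no $x$ is near two groups of the same round. Since $|R_t|\ge|R_{t+1}|/2$, each round gives a group to at least half of the indices that had none. So there are at most $1+\log_2T\le\Lambda$ rounds.
\end{proof}

\subsection{Proof of Lemma~\ref{partition}}

\begin{proof}
On $[0,\infty)$, the function $\Theta$ is nondecreasing and of class $C^3$, with bounded derivatives. Also, $\Theta(0)=0$ and $\Theta=1$ on $[1/2,\infty)$. The functions $\phi_j$ are of class $C^2$, because $\Lambda\ge4$. We have $\sum_{j\le k}\omega_j=\Theta(\Phi_k)$ and $\Phi_k(x^k)\ge1$. Moreover,
\[
\omega_j=\phi_j\psi_j,\qquad\mbox{where}\quad\psi_j=\int_0^1\Theta'(\Phi_{j-1}+t\phi_j)\,dt.
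\]
All the statements, except the last two bounds, follow from these facts.

Fix $x$, and let $J=\{j:\Phi_{j-1}(x)\le1/2\}$. This is an initial segment of the indices, and $\sum_{j\in J}\phi_j(x)\le3/2$. If $j\notin J$, then $\omega_j$ vanishes in a neighborhood of $x$. Differentiating \eqref{weights}, we get
\[
\|\nabla\phi_j\|\le\frac{2\Lambda}{\rho}\,\phi_j^{1-1/\Lambda},\qquad
\|\nabla^2\phi_j\|\le\frac{4\Lambda^2}{\rho^2}\,\phi_j^{1-2/\Lambda}.
\]
By H\"older's inequality and $T^{1/\Lambda}\le2$, we have $\sum_{j\in J}\phi_j(x)^{1-i/\Lambda}\le\frac32\,2^i$ for $i=1,2$. Therefore
\[
\sum_{j\in J}\|\nabla\phi_j(x)\|\le\frac{6\Lambda}{\rho},\qquad
\sum_{j\in J}\|\nabla^2\phi_j(x)\|\le\frac{24\Lambda^2}{\rho^2}.
\]
For $j\in J$, the chain rule now gives $|\psi_j(x)|=O(1)$, $\|\nabla\psi_j(x)\|=O(\Lambda/\rho)$ and $\|\nabla^2\psi_j(x)\|=O(\Lambda^2/\rho^2)$. Apply the product rule to $\omega_j=\phi_j\psi_j$, and sum over $J$.
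\end{proof}

\subsection{Proof of Lemma~\ref{slopes}}

\begin{proof}
By \eqref{slopebound}, the final vector $p_G$ of every group satisfies
\[
\|p_G-P_{S_G}\nabla F(z_G)\|\le E.
\]

Suppose that Step~3 adds the vector $v$ to $V_j$ during request $k$, using the group $G$ of the block $I$. Then $v$ is a linear combination of vectors $x^i-x^j$ with $j<i\le k$ and $\|x^i-x^j\|\le\rho$. These indices $i$, as well as $j$, belong to $I\cup I^+$, and their points are near $G$. By Step~2.2, $v\in S_G$ at that moment. Consequently, $p_G^Tv$ does not change afterwards.

The vectors added to $V_j$ form an orthonormal basis of $V_j$. Let $\mathcal B_G$ be the set of those for which the group $G$ was used. By Bessel's inequality, G1 and Lemma~\ref{groups},
\begin{align*}
\Big(\sum_{v\in\mathcal B_G}\big[(p_G-\nabla F(x^j))^Tv\big]^2\Big)^{1/2}
&\le E+\|\nabla F(z_G)-\nabla F(x^j)\|\\
&\le E+2\Lambda L\rho=4\Lambda L\rho.
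\end{align*}
The index $j$ belongs to at most one group of each level. Adding the squares over at most $\Lambda$ groups completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{solver}}

\begin{proof}
Start at any point of $\Omega$. At the current point $x$, let $\mathcal L(u)$ be the maximum of the $2m+1$ affine functions
\[
\epsilon+\nabla F(x)^T(u-x),\qquad \pm\big[H_i(x)+\nabla H_i(x)^T(u-x)\big].
\]
Let $x^+=x+d$ minimize $\mathcal L(u)+\frac K2\|u-x\|^2$ on $\Omega$, and write the optimal value as $\mathcal L(x)-\Delta$. By strong convexity, $\Delta\ge\frac K2\|d\|^2$. If $\Delta\le\epsilon^2/(2K)$, the solver returns $x$. Otherwise, it moves to $x^+$.

Since the functions are $K$-smooth,
\[
\max\{F(x^+)-F(x)+\epsilon,\ \|H(x^+)\|_\infty\}\le\max\{\epsilon,\|H(x)\|_\infty\}-\Delta.
\]
So, while $\|H(x)\|_\infty>\epsilon$, each move reduces $\|H\|_\infty$ by more than $\epsilon^2/(2K)$. Once $\|H(x)\|_\infty\le\epsilon$, this inequality is preserved, and each move reduces $F$ by more than $\epsilon^2/(2K)$. Hence there are at most $2K\Gamma\epsilon^{-2}$ moves.

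At termination, $K\|d\|\le\epsilon$ and $\mathcal L(x^+)\ge\epsilon-2\Delta>0$. Thus, two opposite affine functions cannot both be active at $x^+$. The optimality conditions of the subproblem therefore provide $\lambda_0\ge0$ and $\lambda$, with $\lambda_0+\|\lambda\|_1=1$, such that the vector $g=\lambda_0\nabla F(x)+\sum_i\lambda_i\nabla H_i(x)$ satisfies
\[
x^+=P_\Omega(x-g/K),\qquad \mathcal L(x^+)=\lambda_0\epsilon+\lambda^TH(x)+g^Td.
\]
The function $t\mapsto\|P_\Omega(x-tg)-x\|/t$ is nonincreasing and $K\ge1$. So $\pi(x,\lambda_0,\lambda)\le K\|d\|\le\epsilon$. Moreover, $g^Td\le-K\|d\|^2$, which gives
\[
\lambda_0\epsilon+\lambda^TH(x)\ge\mathcal L(x^+)+K\|d\|^2\ge\mathcal L(x)-\Delta\ge\|H(x)\|_\infty-\Delta.
\]
Hence $\|H(x)\|_\infty-\lambda^TH(x)\le\epsilon+\Delta\le2\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ap} B. Awerbuch and D. Peleg, \textit{Sparse partitions}, Proc. 31st IEEE Symposium on Foundations of Computer Science, pp. 503--513, 1990.

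\bibitem{bs} J. L. Bentley and J. B. Saxe, \textit{Decomposable searching problems I: Static-to-dynamic transformation}, J. Algorithms 1, pp. 301--358, 1980.

\bibitem{bccs} A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, \textit{A theoretical and empirical comparison of gradient approximations in derivative-free optimization}, Found. Comput. Math. 22, pp. 507--560, 2022.

\bibitem{bkm} E. G. Birgin, N. Kreji\'c, and J. M. Mart\'{\i}nez, \textit{Inexact restoration for derivative-free expensive function minimization and applications}, J. Comput. Appl. Math. 410, 114193, 2022.

\bibitem{blmbook} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{blm} L. F. Bueno, F. Larreal, and J. M. Mart\'{\i}nez, \textit{Inexact Restoration for minimization with inexact evaluation both of the objective function and the constraints}, Math. Comp. 93, 2024.

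\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \textit{On the complexity of finding first-order critical points in constrained nonlinear optimization}, Math. Program. 144, pp. 93--106, 2014.

\bibitem{cdw} F. E. Curtis, S. Dezfulian, and A. W\"achter, \textit{An interior-point algorithm for continuous nonlinearly constrained optimization with noisy function and derivative evaluations}, arXiv:2502.11302, 2025.

\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, \textit{Generalization in adaptive data analysis and holdout reuse}, Advances in Neural Information Processing Systems 28, 2015.

\bibitem{jlgj} C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, \textit{On the local minima of the empirical risk}, Advances in Neural Information Processing Systems 31, 2018.

\bibitem{kmjb} P. Kerger, M. Molinaro, H. Jiang, and A. Basu, \textit{A universal transfer theorem for convex optimization algorithms using inexact first-order oracles}, Proc. 41st International Conference on Machine Learning, PMLR 235, 2024. arXiv:2406.00576.

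\bibitem{km} N. Kreji\'c and J. M. Mart\'{\i}nez, \textit{Inexact Restoration approach for minimization with inexact evaluation of the objective function}, Math. Comp. 85, pp. 1775--1791, 2016.

\bibitem{ln} J. R. Lee and A. Naor, \textit{Extending Lipschitz functions via random metric partitions}, Invent. Math. 160, pp. 59--95, 2005.

\bibitem{ls} N. Linial and M. Saks, \textit{Low diameter graph decompositions}, Combinatorica 13, pp. 441--454, 1993.

\bibitem{matousek} J. Matou\v{s}ek, \textit{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{mw} J. J. Mor\'e and S. M. Wild, \textit{Estimating derivatives of noisy simulations}, ACM Trans. Math. Software 38, article 19, 2012.

\bibitem{ob} F. Oztoprak and R. Byrd, \textit{A noise tolerant SQP algorithm for inequality constrained optimization}, arXiv:2604.14368, 2026.

\bibitem{obn} F. Oztoprak, R. Byrd, and J. Nocedal, \textit{Constrained optimization in the presence of noise}, SIAM J. Optim. 33, pp. 2118--2136, 2023.

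\bibitem{rl} A. Risteski and Y. Li, \textit{Algorithms and matching lower bounds for approximately-convex optimization}, Advances in Neural Information Processing Systems 29, 2016.

\bibitem{shamir} O. Shamir, \textit{An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res. 18, 2017.

\bibitem{sxxn} H.-J. M. Shi, Y. Xie, M. Q. Xuan, and J. Nocedal, \textit{Adaptive finite-difference interval estimation for noisy derivative-free optimization}, SIAM J. Sci. Comput. 44, 2022.

\bibitem{silverstein} J. W. Silverstein, \textit{The smallest eigenvalue of a large dimensional Wishart matrix}, Ann. Probab. 13, pp. 1364--1368, 1985.

\bibitem{whitney} H. Whitney, \textit{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc. 36, pp. 63--89, 1934.

\end{thebibliography}

\end{document}
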